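# On the Price of a Complete Fix for Double Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning avoids the overestimation of Q-learning, but Ren et al. (2021) showed that approximation error can give it non-optimal fixed points. They proposed a partial fix, which bounds the target from below by the output of a planner. In this paper, we determine the price of a *complete* fix in their analytical model. This is a target estimator whose fixed points never overestimate and are optimal whenever all action gaps are at least $\Delta$. We allow any randomized function of the current critics and the planner's lower bound at a state.

Suppose the errors are independent and uniform on $[-\epsilon,\epsilon]$, with $\Delta\ge2\epsilon$, $A\ge2$ actions and at least two critics. Let the horizon $H$ grow with all other parameters fixed. If the planner's error bound is below $\Delta$, bounded variance suffices. If it exceeds $\Delta$, the least worst-case variance of a complete fix is $\Theta(H^{A-1}/\log H)$, the same order as without a planner. For Gaussian errors and a tolerance $\kappa\in(0,\Delta)$ on the fixed points, the least variance is $\exp(\Theta(H^{4/3}))$ for every finite planner error bound above $\Delta+\kappa$.

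## 1 Introduction

Value-based reinforcement learning builds its targets from action-values that carry approximation error. Q-learning maximizes over these values and therefore overestimates (Thrun and Schwartz, 1993). Double Q-learning selects an action with one critic and evaluates it with another (van Hasselt, 2010). This reverses the sign of the bias, and many later estimators try to balance the two effects (Zhang et al., 2017; Fujimoto et al., 2018; Lan et al., 2020).

Ren et al. (2021) found that underestimation has a cost of its own. In a model with additive errors, the expected update of double Q-learning can have fixed points far below the optimum, even when the action gap is ten times the noise magnitude. Their remedy, the *doubly bounded estimator*, clips the target from below at a value computed by approximate dynamic programming. They prove that clipping does not increase the target variance, and they describe the method as a partial fix.

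This paper asks how far that fix can be improved. Double Q-learning has no overestimated fixed points. Under bounded noise, Q-learning has no non-optimal fixed points when the action gaps are large. We study the least variance at which one estimator has both properties, given a planner of prescribed accuracy.

For independent errors uniform on $[-\epsilon,\epsilon]$, the answer changes abruptly when the planner's error bound $\delta$ crosses the action gap $\Delta\ge2\epsilon$.

- If $\delta\le\Delta-3\epsilon$, the doubly bounded estimator has both properties once its lower bound is shifted by $\epsilon$.
- If $\delta<\Delta$, some estimator has both properties with variance independent of the horizon $H$.
- If $\delta>\Delta$, variance of order $H^{A-1}/\log H$ is necessary and sufficient, for fixed numbers $A\ge2$ of actions and $K\ge2$ of critics.

So, at bounded variance, the accuracy required by the shifted doubly bounded estimator can be relaxed by at most $3\epsilon$. Moreover, a planner with $\delta<\Delta$ already identifies the optimal policy by one-step lookahead when the gaps are at least $\Delta$. We also find the order of the log-variance for Gaussian errors, given a positive tolerance and an inaccurate planner. As in Ren et al. (2021), all statements concern fixed points of the expected update.

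## 2 Background

We consider finite Markov decision processes (MDPs) with $A\ge2$ actions per state, real rewards $R$, discount factor $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. The transition probabilities $P(\cdot|s,a)$ may sum to less than one, with the remaining mass ending the episode. A state-value function $V$ defines a vector of target values $x_s(V)\in\mathbb R^A$ at each state:
$$x_s(V)_a=R(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s').$$

The Bellman operator is $(\mathcal TV)(s)=\max x_s(V)$, and its fixed point is $V^*$. Since $\mathcal T$ is a monotone $\gamma$-contraction, for every $\eta\ge0$,
$$V\le\mathcal TV+\eta\ \Rightarrow\ V\le V^*+\eta H,\qquad V\ge\mathcal TV-\eta\ \Rightarrow\ V\ge V^*-\eta H.\tag{1}$$

Let $\operatorname{gap}(x)$ be the largest coordinate of $x$ minus the second largest. An MDP is *$\Delta$-separated* if $\operatorname{gap}(x_s(V^*))\ge\Delta$ for all $s$. Lipschitz constants refer to the maximum norm, and $y_+=\max\{y,0\}$.

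## 3 On the Limits of Target Estimators

In this section, we first extend the model of Ren et al. (2021) to arbitrary estimators. We then show that a complete fix must be almost unbiased on a range of inputs, and we determine the variance that this forces.

### 3.1 Modeling Target Estimators with a Planner

At a state with target vector $x$, the learner observes $K\ge2$ critics
$$Q_k=x+e_k\in\mathbb R^A,\qquad k=1,\dots,K.$$
All error coordinates are independent and identically distributed. Until Section 5 they are uniform on $[-\epsilon,\epsilon]$, as in the example of Ren et al. (2021).

The learner also has a *planner of accuracy* $\delta\in[0,\infty]$. This is a real function $\ell$ on the states with
$$V^*-\delta\le\ell\le V^*.$$
It plays the role of $V^{\rm DP}$ in the doubly bounded estimator.

**Definition 1 (Estimators and Fixed Points).** An *estimator* is a measurable, possibly randomized, real function $\varphi(Q_1,\dots,Q_K,\ell)$. Its mean and worst-case variance are
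$$f(x,\ell)=\mathbb E_x[\varphi],\qquad v(\varphi)=\sup_{x,\ell}\operatorname{Var}_x[\varphi].$$
A state-value function $V$ is a *fixed point* if $V(s)=f(x_s(V),\ell(s))$ for all $s$.

These are the approximate fixed points of Ren et al. (2021). Their doubly bounded estimator is $\max\{Q_2(\arg\max Q_1),\ell\}$.

**Definition 2 (Complete Fix).** Let $0\le\kappa<\Delta$. An estimator is a *complete fix with tolerance $\kappa$* if the following hold for every MDP with discount factor $\gamma$ and every planner of accuracy $\delta$.

1. A fixed point exists, and every fixed point satisfies $V\le V^*+\kappa$.
2. If the MDP is $\Delta$-separated, every fixed point satisfies $V\ge V^*-\kappa$.

Let $v^*$ be the infimum of $v(\varphi)$ over complete fixes. The estimator may be tuned to $\gamma,\Delta,\delta,\kappa$ and the noise distribution.

**Remark.** Each requirement is easy to meet alone, even with $\kappa=0$. Fixed points of double Q-learning do not overestimate (Ren et al., 2021, Proposition 3). For Q-learning, $f(x)=\mathbb E\max(x+e_1)$ is 1-Lipschitz, so the standard contraction argument (Littman and Szepesvári, 1996) gives a unique fixed point. This answers a question left open by Ren et al. (2021). That fixed point is $V^*$ in every $\Delta$-separated MDP with $\Delta\ge2\epsilon$.

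### 3.2 Existence of Non-Optimal Fixed Points for Biased Estimators

**An Illustrative Example.** Let $\gamma=0.99$. Suppose an estimator without a planner has mean $100-b$ at $x=(100,100)$, where $b>0$. Take one state, in which one action terminates with reward $100$ and the other loops with reward $1+0.99b$. Then $V=100-b$ is a fixed point, while $V^*=100+99b$. A bias of $0.11$ at a tie thus leaves a fixed point $11$ below the optimum.

**Mathematical Condition.** Varying the probability of the loop makes this example compatible with an inaccurate planner.

**Proposition 1.** Under any noise distribution, the mean of a complete fix satisfies
$$-\frac{\Delta}{H-1}<f(x,\ell)-\max x\le\frac{\kappa}{H}\qquad\text{whenever}\quad \ell+\kappa<\max x\le\ell+\delta-\Delta.\tag{2}$$
Any violation of (2) yields a one-state MDP in which Definition 2 fails.

The proof is given in Appendix A.1. We call $(\ell+\kappa,\ell+\delta-\Delta]$ the *window*. It is non-empty exactly when $\delta>\Delta+\kappa$. Although Definition 2 restricts underestimation only in separated MDPs, condition (2) also applies at ties.

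### 3.3 The Variance of a Complete Fix

**Theorem 1.** Let the noise be uniform on $[-\epsilon,\epsilon]$. Let $\Delta\ge2\epsilon$, $0\le\kappa<\Delta$ and $\Delta+\kappa<\delta\le\infty$. Put
$$\lambda=\frac{2\epsilon}{K},\qquad n=\frac{\lambda H}{\Delta},\qquad r=\min\Big\{1,\frac{\delta-\Delta-\kappa}{11\epsilon}\Big\}.$$
There are $c,C,n_0>0$, depending only on $A$ and $r$, such that for $n\ge n_0$,
$$c\,\lambda^2\frac{n^{A-1}}{\log n}\ \le\ v^*\ \le\ C\,\lambda^2\frac{n^{A-1}}{\log n}.$$
The upper bound is attained with tolerance zero by an estimator that ignores the planner. This estimator has exactly one fixed point in every MDP, and that point satisfies $V^*-\Delta/8\le V\le V^*$.

The proof is given in Appendices A.2–A.4. The lower bound takes one finite difference in each action at an $A$-way tie. The maximum responds to this operation at first order in the step size, whereas the distribution of the critics responds much more weakly. Sliding the tie through the window and averaging over a singular prior gives the exact order.

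**Existing Estimators.** Double, clipped double, weighted double and Maxmin Q-learning return values in $[\max x-3\epsilon,\max x+\epsilon]$. Their variance is thus at most $4\epsilon^2$, with or without clipping at the planner's value. For fixed $K$, $\delta>\Delta+\kappa$ and large $H$, no tuning makes any of them a complete fix.

**Ensemble Size.** Fix $A,\epsilon,\Delta,\delta,\kappa$ as in Theorem 1. For $K\le H^{A/(A+1)}$, the theorem gives $v^*=\Theta(H^{A-1}/(K^{A+1}\log H))$. The least number of critics for which $v^*\le\epsilon^2$ is therefore
$$\Theta\Big(\big(H^{A-1}/\log H\big)^{1/(A+1)}\Big).$$

## 4 Complete Fixes through Smoothing and Planning

### 4.1 Algorithmic Framework

The estimator attaining Theorem 1 is built in two steps.

1. **Choosing the mean.** We smooth the maximum at scale $h=\Delta/(8H)$, which overestimates by at most $h/2$. We then subtract a penalty of size at most $h$, which decays to zero before the gap reaches $\Delta$. The penalty has slope $O(1/H)$, so the expected update remains a contraction.
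2. **Estimating the mean without bias.** The critics confine each $x_a$ to an interval. An integration by parts gives unbiased estimators of smooth functions of $x$ from these intervals. For one action, we spread the weight over many scales of interval width, which saves the factor $\log n$.

**Remark.** The second step uses the exact noise distribution. Its purpose is to show that the lower bound is tight, and we make no claim about its performance with neural critics.

### 4.2 The Trade-Off with Planner Accuracy

**Proposition 2.** Let the noise be uniform on $[-\epsilon,\epsilon]$, and let $\kappa=0$.

(a) If $\delta\le\Delta-3\epsilon$, the shifted doubly bounded estimator
$$\varphi=\max\{Q_2(\arg\max Q_1),\ \ell-\epsilon\}$$
is a complete fix for every $\gamma$, and $v(\varphi)\le4\epsilon^2$.

(b) If $\delta<\Delta$, there is a single estimator with finite worst-case variance that is a complete fix for every $\gamma$.

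The proof is given in Appendix A.5. Together with Theorem 1, this places the threshold for bounded variance at $\delta=\Delta$.

Below the threshold, the planner solves separated MDPs by itself. The optimal action has $x_s(\ell)_a\ge V^*(s)-\gamma\delta$, and every other action has $x_s(\ell)_b\le V^*(s)-\Delta$. Above the threshold, the planner saves only a factor independent of $H$.

## 5 Other Noise Distributions

For $A\ge3$, the variance diverges under a much weaker assumption on the noise, which covers every bounded unimodal density.

**Proposition 3.** Suppose the noise has a density of bounded variation and $\delta>\Delta+\kappa$. Then $v^*=\Omega(H^{A-2})$ as $H\to\infty$ with the other parameters fixed.

The tabular experiments of Ren et al. (2021) use Gaussian noise. In that case $f$ is analytic in $x$, so it cannot equal $x_1$ on one open set and $x_2$ on another. We therefore take $\kappa>0$.

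**Theorem 2.** Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $0<\kappa<\Delta$. As $H\to\infty$ with the other parameters fixed,
$$\log v^*=\begin{cases}\Theta(H^{4/3})&\text{if }\Delta+\kappa<\delta<\infty,\\ \Theta(H^2)&\text{if }\delta=\infty.\end{cases}$$

The proofs are given in Appendices A.6 and A.7. Given Proposition 1, the second case follows from standard approximation methods, and we include it for comparison. In the first case, the planner caps the relevant target values. The kink of the maximum then lies near the endpoint of the approximation interval, where polynomials have finer resolution. This lowers the exponent from $2$ to $4/3$.

## 6 Related Work

The closest work is Ren et al. (2021), from which we take the fixed-point notion, the lower-bounded target and the use of a self-loop to create fixed points. Their derivative condition is sufficient for a given estimator to have multiple fixed points in some MDP. Our bounds optimize over all estimators and account for the action gap and the planner. Asadi and Littman (2017) exhibit multiple fixed points of the Boltzmann operator and replace it by a non-expansion. Value bounds are also used to accelerate learning (El Shar and Jiang, 2020; Adamczyk et al., 2024).

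In statistics, the largest of several means generally has no unbiased estimator (Blumenthal and Cohen, 1968; Hirano and Porter, 2012). In such problems, reducing the bias to zero makes the variance diverge (Doss and Sethuraman, 1989). These results are qualitative. Quantitative bounds for the maximum and cross-validation estimators appear in van Hasselt (2013). We are not aware of earlier results giving the rate in Theorem 1 or the exponent $4/3$ in Theorem 2.

Several of our tools are classical. The uniform lower bound is a Cauchy–Schwarz argument in the tradition of Barankin (1949); see Derumigny and Schmidt-Hieber (2023) for general bias-variance inequalities. Unbiased estimation from support endpoints goes back at least to Tate (1959). The Gaussian analysis builds on the link between approximation theory and non-smooth functionals (Lepski et al., 1999; Cai and Low, 2011), and on debiasing by imaginary noise (Stefanski, 1989).

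## 7 Conclusion

In this paper, we determine how far lower-bounded double Q-learning can be improved under independent uniform errors with $\Delta\ge2\epsilon$. With tolerance zero, a complete fix has bounded variance when the planner's error bound is below the action gap, and needs variance $\Theta(H^{A-1}/\log H)$ when it is above. We do not determine the order for $\Delta\le\delta\le\Delta+\kappa$, or for Gaussian noise with $\delta<\Delta$. Estimators that retain information across iterations lie outside the model.

## A Omitted Statements and Proofs

### A.1 The Relation between Fixed Points and Estimation Bias

*Proof of Proposition 1.* Write $m=\max x$ and $V=f(x,\ell)$, with $m$ in the window.

**Underestimation.** Suppose $V=m-b$ with $b\ge\Delta/(H-1)$. Then $\theta=\Delta/(\Delta+b)\le\gamma$. Build a one-state MDP as follows. One action maximizing $x$ earns $m-\theta V$ and returns to the state with probability $\theta/\gamma$. Every other action $a$ earns $x_a$ and terminates.

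The target vector at $V$ is $x$, so $V$ is a fixed point. Repeating the first action has value
$$\frac{m-\theta V}{1-\theta}=m+\frac{\theta b}{1-\theta}=m+\Delta.$$
Thus $V^*=m+\Delta$, the MDP is $\Delta$-separated, and $\ell\le V^*\le\ell+\delta$. But $V^*-V>\Delta>\kappa$, which violates requirement 2.

**Overestimation.** Suppose $V=m+b$ with $b>\kappa/H$. For $\theta\in[0,\gamma]$, let every action $a$ earn $x_a-\theta V$ and return with probability $\theta/\gamma$. Again $V$ is a fixed point, and now $V-V^*=b/(1-\theta)$. This takes every value in $[b,bH]$.

Since $V-\ell>b+\kappa$, we can choose $\theta$ so that
$$V-V^*=\min\{bH,\ V-\ell\}>\kappa.$$
Then $\ell\le V^*\le m\le\ell+\delta$, so the planner is valid and requirement 1 fails. ∎

In particular, for $H\ge2$,
$$|f(x,\ell)-\max x|\le2\Delta/H\quad\text{whenever $\max x$ lies in the window.}\tag{3}$$

For $t>0$, define the mixed difference
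$$\mathsf D_tF(\tau)=\sum_{S\subseteq[A]}(-1)^{A-|S|}F(\tau\mathbf 1+t\mathbf 1_S).$$
For $F=\max$ it equals $(-1)^{A+1}t$. Take $t=2^{A+2}\Delta/H$. By (3), the $2^A$ error terms total at most $t/2$. Hence
$$(-1)^{A+1}\mathsf D_tf(\tau)\ge t/2\quad\text{whenever $\tau$ and $\tau+t$ lie in the window.}\tag{4}$$

### A.2 The Interval Representation of Uniform Noise

In Appendices A.2–A.4, we rescale values so that $\lambda=1$. Then $\epsilon=K/2\ge1$, $\Delta\ge2$ and $\Delta/H=1/n$. In particular $H\ge n$. Undoing the rescaling multiplies variances by $\lambda^2$. The notation $\lesssim$ hides constants depending only on $A$.

The values of $x_a$ consistent with the critics form the interval
$$I_a=\big[\max_kQ_k(a)-\epsilon,\ \min_kQ_k(a)+\epsilon\big]=:[U_a-w_a,\ U_a].$$
The likelihood is proportional to $\prod_a\mathbf 1\{x_a\in I_a\}$, so the intervals are sufficient. They are also independent. By the joint density of the minimum and maximum of a uniform sample, $(U_a,w_a)$ has density
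$$q(w)\,\mathbf 1\{U-w\le x_a\le U\},\qquad q(w)=\Big(1-\frac1K\Big)\Big(1-\frac wK\Big)^{K-2},\quad0\le w\le K.\tag{5}$$
For every $K\ge2$, we have $q(w)\le e^{2-w}$ on $[0,K]$ and $q(w)\ge1/e$ on $[0,1]$.

### A.3 The Lower Bound in Theorem 1

Let $\varphi$ be a complete fix with $v=v(\varphi)<\infty$. Fix $\ell=-\kappa-5r$. The window starts at $-5r$ and has length at least $11r$, so it contains $[-4r,6r]$.

Replace $\varphi$ by its conditional expectation given the intervals. This preserves its mean and does not increase its variance. Put $t=2^{A+2}/n$, and take $n$ large enough that $t\le r$.

**A signed measure.** Let $d\mu=\prod_aq(w_a)\,dU_a\,dw_a$, and define
$$d_a(\tau)=\mathbf 1\{\tau+t\in I_a\}-\mathbf 1\{\tau\in I_a\},\qquad D=\int_0^r\prod_ad_a(\tau)\,d\tau.$$
By (4) and (5),
$$\Big|\int\varphi D\,d\mu\Big|=\Big|\int_0^r\mathsf D_tf(\tau)\,d\tau\Big|\ge\frac{rt}2.\tag{6}$$

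**A singular prior.** Draw $j$ uniformly from $[A]$ and $x_j$ uniformly from $[-r,3r]$. For $a\ne j$, draw the differences $x_a-x_j$ independently with density
$$\nu(z)=\frac{1}{4\sqrt{3r|z|}},\qquad|z|\le3r.$$
This prior is supported in $[-4r,6r]^A$, where $|f|\le7r$ by (3).

Let $M$ be the prior probability of the box $\prod_aI_a$. By (5), $M\,d\mu$ is the marginal law of the intervals. Thus $\int\varphi^2M\,d\mu\le v+49r^2$. We show below that $M>0$ wherever $D\ne0$, so Cauchy–Schwarz and (6) give
$$\frac{r^2t^2}{4}\le(v+49r^2)\int_{\{D\ne0\}}\frac{D^2}{M}\,d\mu.\tag{7}$$

**Bounding the prior mass.** Fix the widths. Put $u_a=\min\{w_a,r\}$, and let $j$ index a smallest width. If $D\ne0$, there is $\tau\in[0,r]$ such that every $I_a$ contains $\tau$ or $\tau+t$. Choose a subinterval $J_a\subseteq I_a$ of length $u_a$ containing that point.

Then $J_j\subseteq[-r,3r]$. Any point of $J_a$ is within
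$$u_a+u_j+t\le3\max\{u_a,t\}\le3r$$
of any point of $J_j$. Integrating the prior over $\prod_aJ_a$ gives
$$M\gtrsim\frac{u_j}{r}\prod_{a\ne j}\frac{u_a}{\sqrt{r\max\{u_a,t\}}}.\tag{8}$$

**Integrating.** The integral of $|d_a(\tau)|$ over the real line, in either $\tau$ or $U_a$, equals $2\min\{t,w_a\}=2\min\{t,u_a\}$. Therefore
$$|D|\le2\min\{t,u_j\},\qquad\int|D|\,dU\le r\prod_a2\min\{t,u_a\}.$$
We combine these with (8) and the elementary inequalities
$$\frac{\min\{t,u\}^2}{u}\le\frac{t^2}{\max\{u,t\}},\qquad\min\{t,u\}\sqrt{\max\{u,t\}}\le t\sqrt u.$$
For fixed widths, the result is
$$\int_{\{D\ne0\}}\frac{D^2}{M}\,dU\lesssim\frac{r^2t^{A+1}}{\max\{u_j,t\}}\prod_{a\ne j}\sqrt{\frac r{u_a}}.$$

Now integrate over the widths using $q(w)\le e^{2-w}$, and sum over the $A$ choices of $j$. Each square-root factor integrates to $O(1)$. The factor $1/\max\{u_j,t\}$ integrates to $O(\log(1/t)+1/r)$. Substituting in (7),
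$$v+49r^2\gtrsim\frac{t^{1-A}}{\log(1/t)+1/r}.$$
Since $t=2^{A+2}/n$ and $A\ge2$, the lower bound follows for $n\ge n_0(A,r)$. ∎

### A.4 The Upper Bound in Theorem 1

Write $\partial_S=\prod_{a\in S}\partial_a$. Let $m_1,\dots,m_A$ be continuously differentiable probability densities on $[0,1]$ with $m_a(1)=0$. Define the statistic
$$\Lambda G=\Big[\prod_{a}\frac{-m_a'(w_a)-m_a(w_a)\partial_a}{q(w_a)}\Big]G(U)$$
when all $w_a<1$, and set $\Lambda G=0$ otherwise. Put
$$\alpha_a(u)=\int_u^1m_a(w)^2\,dw,\qquad\beta_a(u)=\int_u^1m_a'(w)^2\,dw.$$

**Lemma 1.** Suppose $G$ is smooth, or is a finite sum of products $\prod_aG_a(x_a)$ of Lipschitz functions. Then $\mathbb E_x[\Lambda G]=G(x)$, and
$$\mathbb E_x[(\Lambda G)^2]\lesssim\sum_{S\subseteq[A]}\int_{[0,1]^A}(\partial_SG(x+u))^2\prod_{a\in S}\alpha_a(u_a)\prod_{a\notin S}\beta_a(u_a)\,du.\tag{9}$$

*Proof.* By (5), the pair $(U_a-x_a,w_a)$ has density $q(w)\mathbf 1\{0\le u\le w\}$. In one coordinate, the expectation of $\Lambda G$ is
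$$-\int_0^1\!\!\int_0^w\big[m'(w)G(x+u)+m(w)G'(x+u)\big]\,du\,dw.$$
Exchange the integrals in the first term, and integrate the second in $u$. This gives
$$\int_0^1m(u)G(x+u)\,du-\int_0^1m(w)\big(G(x+w)-G(x)\big)\,dw=G(x).$$
Applying this identity to each coordinate in turn proves unbiasedness. For (9), expand $\Lambda G$ into $2^A$ terms and bound its square by $2^A$ times the sum of their squares. Then use $1/q\le e$ and integrate out the widths. ∎

**The mean.** Let $Z\in\mathbb R^A$ have independent coordinates with a fixed even, smooth density supported in $[-\frac12,\frac12]$. Put $h=\Delta/(8H)=1/(8n)$ and
$$g_h(x)=\mathbb E\max(x+hZ),\qquad p(x)=\mathbb E\Big(1-\frac{2\operatorname{gap}(x+hZ)}{\Delta}\Big)_+,\qquad f=g_h-hp.$$

We have $\max x\le g_h(x)\le\max x+h/2$, and $g_h(x)=\max x$ if $\operatorname{gap}(x)\ge h$. The gap is 2-Lipschitz. So $p\ge1-4h/\Delta\ge\frac12$ if $\operatorname{gap}(x)<h$, and $p=0$ if $\operatorname{gap}(x)\ge\Delta$. Hence
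$$\max x-h\le f(x)\le\max x,\qquad f(x)=\max x\ \text{ if }\operatorname{gap}(x)\ge\Delta.$$

The Lipschitz constant of $f$ is at most $1+4h/\Delta=1+1/(2H)$. The expected update is therefore a contraction with modulus at most $1-1/(2H)$. By (1), its unique fixed point lies between $V^*-\Delta/8$ and $V^*$. In a $\Delta$-separated MDP, $V^*$ is itself fixed. Thus every estimator with mean $f$ has the fixed-point properties claimed in Theorem 1.

**The estimator.** Let $g_1(x)=\mathbb E\max(x+Z)$ and $\bar g(x)=\mathbb E_x[g_1(U)]$. The law of $U-x$ does not depend on $x$, its coordinates are non-negative, and $\mathbb P(U_a-x_a>u)\le e^{-u}$. It follows that $\operatorname{Var}_x[g_1(U)]$, $|\bar g-\max|$ and all $|\partial_S\bar g|$ with $S\ne\emptyset$ are $\lesssim1$. Define
$$\varphi=g_1(U)+\Lambda G,\qquad G=f-\bar g=g_h-hp-\bar g.$$
By Lemma 1, $\varphi$ has mean $f$. Also $|G|\lesssim1$.

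We choose $m_a(w)=2(1-w)$ for $a\ge2$, and
$$m_1(w)=\frac1N\Big(\frac1{w+\theta}-\frac1{1+\theta}\Big),\qquad\theta=h^{1/6},\qquad N=\log\Big(1+\frac1\theta\Big)-\frac1{1+\theta}.$$
For large $n$, we have $N\ge1$ and $N\gtrsim\log n$. For $a\ge2$, the weights $\alpha_a,\beta_a$ are at most $4$. Since $\alpha_1(u)\le N^{-2}(u+\theta)^{-1}$ and $\beta_1\le\theta^{-3}$,
$$\alpha_1,\beta_1\le h^{-1/2},\qquad\int_0^1\alpha_1(u)\,du\lesssim\frac1{\log n}.\tag{10}$$

**The variance.** Let $S\ne\emptyset$. Both $g_h$ and $p$ are mollifications, at scale $h$, of functions with Lipschitz constant at most $2$. Put one derivative on the Lipschitz function and the rest on the mollifier. This gives
$$|\partial_Sg_h|,\ |\partial_Sp|\lesssim h^{1-|S|}.$$

On the open set $x_a<\max x-h$, we have $\partial_ag_h=0$. So $\partial_Sg_h$ vanishes unless all coordinates in $S$ are within $h$ of each other. Inside any translate of $[0,1]^A$, this set has volume $\lesssim h^{|S|-1}$.

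Likewise, $\partial_ap=0$ where $x_a$ is more than $h$ below the second largest coordinate. So $\partial_Sp$ vanishes unless all but at most one of the coordinates in $S$ are within $h$ of each other. The corresponding volume is $\lesssim h^{|S|-2}$. Over any translate of $[0,1]^A$, we obtain
$$\int(\partial_Sg_h)^2\lesssim h^{1-|S|},\qquad\int(h\,\partial_Sp)^2\lesssim h^{2-|S|}.$$

In (9), split each $\partial_SG$ with $S\ne\emptyset$ into its three parts. Every resulting term except that of $\partial_{[A]}g_h$ has unweighted integral $\lesssim h^{2-A}$, and so does the term $S=\emptyset$. By (10), these terms contribute $\lesssim h^{3/2-A}$.

In the remaining term, fixing $u_1$ confines every other coordinate to an interval of length $2h$. Its contribution is
$$\lesssim h^{2-2A}\,h^{A-1}\int_0^1\alpha_1\lesssim\frac{h^{1-A}}{\log n}.$$
Therefore $\operatorname{Var}_x[\varphi]\lesssim n^{A-1}/\log n$, uniformly in $x$. ∎

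### A.5 Complete Fixes with an Accurate Planner

**Lemma 2.** Put $\eta=\kappa/H$. Suppose $f$ is continuous in $x$ and satisfies $f(x,\ell)\le\max\{\max x,\ell\}+\eta$ everywhere. Then the estimator is a complete fix under either of the following conditions.

(i) $f(x,\ell)\ge\max x-\eta$ whenever $\max x\le\ell+\delta+\kappa$.

(ii) $\kappa=0$, $f-\ell$ is bounded below, and $f(x,\ell)\ge x_a$ whenever $x_a\le\ell+\delta$ and $x_b\le\ell+\delta-\Delta$ for all $b\ne a$.

*Proof.* Let $V$ be a fixed point, and let $u=\max_s(V(s)-V^*(s))_+$. The upper bound on $f$ and $\ell\le V^*$ give $u\le\gamma u+\eta$. Hence $V\le V^*+\kappa$.

Under (i), any $V\le V^*+\kappa$ has $\max x_s(V)\le\ell(s)+\delta+\kappa$. A fixed point therefore satisfies $V\ge\mathcal TV-\eta$, and (1) gives $V\ge V^*-\kappa$. The same inequalities show that the update maps the box $\|V-V^*\|_\infty\le\kappa$ into itself. Brouwer's theorem gives existence.

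Under (ii), choose $c\ge0$ with $f\ge\ell-c$. The update preserves the box $\ell-c\le V\le V^*$, which gives existence. Now let the MDP be $\Delta$-separated, and let $V\le V^*$ be a fixed point. At every state, $x_s(V)$ meets the hypothesis of (ii) with $a$ the optimal action. Thus $V$ dominates its own backup under the optimal policy. Iterating that backup gives $V\ge V^*$. ∎

*Proof of Proposition 2.* Put $\rho=\Delta-\delta$. We verify Lemma 2(ii) in both cases.

(a) Let $\pi_a(x)$ be the probability that $Q_1$ selects $a$. Then
$$f(x,\ell)=\sum_a\pi_a(x)\psi(x_a),\qquad\psi(y)=\mathbb E\max\{y+e,\ell-\epsilon\},$$
which is continuous in $x$. The function $\psi$ is non-decreasing and equals $y$ for $y\ge\ell$. Hence $\max\{y,\ell-\epsilon\}\le\psi(y)\le\max\{y,\ell\}$, and so $\ell-\epsilon\le f\le\max\{\max x,\ell\}$.

Suppose $x_b\le\ell-\rho$ for all $b\ne a$. If $x_a\le\ell-\epsilon$, then $f\ge x_a$. Otherwise $x_a-x_b>\rho-\epsilon\ge2\epsilon$, so $\pi_a=1$ and again $f\ge x_a$. Finally, the output lies in an interval of length $4\epsilon$, so its variance is at most $4\epsilon^2$.

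(b) Let $\chi(y)$ equal $1$ for $y\le-\rho$, equal $0$ for $y\ge0$, and be linear in between. Put
$$G(x)=\sum_a\min\{(x_a-\ell)_+,\delta\}\prod_{b\ne a}\chi(x_b-\ell),\qquad f=\ell+G.$$
At most one summand is non-zero, so $\ell\le f\le\max\{\max x,\ell\}$. If $x_a\le\ell+\delta$ and all other $x_b\le\ell-\rho$, then $f=\max\{x_a,\ell\}\ge x_a$.

In the units of Appendix A.2, take $\varphi=\ell+\Lambda G$ with all $m_a(w)=2(1-w)$. By Lemma 1, it has mean $f$ and variance bounded uniformly in $x$ and $\ell$. It does not depend on $\gamma$. ∎

### A.6 Noise of Bounded Variation

*Proof of Proposition 3.* Let $B$ be the total variation of the noise density, and let $t=2^{A+2}\Delta/H$. For large $H$, choose $\ell$ so that the window contains $[0,t]$.

Let $p_y$ be the joint density of the $K$ critics for one action with target $y$. Then $\|p_t-p_0\|_1\le KBt$. With $\bar p=(p_0+p_t)/2$, it follows that $\int(p_t-p_0)^2/\bar p\le2KBt$.

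The density $\bar p^{\otimes A}$ is the uniform mixture over $x\in\{0,t\}^A$. Under it, a complete fix has second moment at most $v(\varphi)+4t^2$, by (3). Now (4) and Cauchy–Schwarz give
$$\frac{t^2}4\le\Big(\int\varphi\,(p_t-p_0)^{\otimes A}\Big)^2\le\big(v(\varphi)+4t^2\big)(2KBt)^A,$$
where any randomization of $\varphi$ has been averaged out. Hence $v(\varphi)=\Omega(H^{A-2})$. ∎

### A.7 Gaussian Noise

We prove Theorem 2. Constants here may depend on all parameters except $H$.

**Lower bounds.** Rescale so that $\sigma^2/K=1$. If $\delta<\infty$, put $W=(\delta-\Delta-\kappa)/2$ and $\ell=-\kappa-W$. Otherwise put $W=\infty$ and $\ell=-\kappa-1$.

For a complete fix of variance $v<\infty$, let $g(y)=f((y,0,\dots,0),\ell)$ and $h=2\Delta/H$. By (3),
$$|g(y)-y_+|\le h\qquad\text{for all real }y\le W.$$

The average of the first action's critics is sufficient for $y$. So $g(y)=\mathbb E\psi(y+Z)$ for some $\psi$, where $Z$ is standard normal and $\operatorname{Var}\psi(Z)\le v$. Expanding $\psi$ in orthonormal Hermite polynomials gives
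$$g(y)=\sum_{k\ge0}c_k\frac{y^k}{\sqrt{k!}},\qquad\sum_{k\ge1}c_k^2\le v.$$

Let $g_N$ be the truncation at degree $N$. Put $L=\sqrt N/4$ and $W'=\min\{W,L\}$. For $|y|\le L$ and $k>N$, the bound $k!\ge(k/e)^k$ gives $|y|^k/\sqrt{k!}\le2^{-k}$. Thus $|g-g_N|\le\sqrt v\,2^{-N}$ on $[-L,L]$.

Suppose $v\le h^24^N$. Then $|g_N(y)-y_+|\le2h$ on $[-L,W']$. Put $t=16h$, assume $t\le W'/2$, and define
$$D(y)=\frac{g_N(y+t)-g_N(y)}t-\frac12.$$
We have $|D|\le\frac34$ on $[-L,W'-t]$, while $D(-t)\le-\frac14$ and $D(0)\ge\frac14$. So $D'\ge1/(2t)$ somewhere in $[-t,0]$.

Bernstein's inequality (DeVore and Lorentz, 1993, Chapter 4) states that a polynomial $D$ of degree at most $N$ satisfies
$$|D'(y)|\le\frac{N\max_{[a,b]}|D|}{\sqrt{(y-a)(b-y)}},\qquad a<y<b.$$
Applying it on $[-L,W'-t]$ yields
$$\sqrt{LW'}\le3Nt=96\Delta N/H.$$

For finite $W$, the left side has order $N^{1/4}$. The inequality then fails for $N=\lfloor cH^{4/3}\rfloor$, with $c$ small and $H$ large. For $W=\infty$, the left side is $\sqrt N/4$, and the inequality fails for $N=\lfloor cH^2\rfloor$. In both cases $t\le W'/2$ for large $H$. Hence $v>h^24^N$, which proves both lower bounds.

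**Smoothing and debiasing.** Now rescale so that $\sigma=1$, and put $\eta=\kappa/H$. Let $J(z)=c(\sin(z/4)/z)^4$ be the Jackson kernel, normalized to have integral one on $\mathbb R$. It is even and entire, and $|J(y+iu)|\le Ce^{|u|}(1+|y|)^{-4}$. By Cauchy's theorem, its integral along every horizontal line is one.

For Lipschitz $F:\mathbb R^A\to\mathbb R$ and $\omega>0$, define the entire function
$$F_\omega(z)=\int F(y)\prod_a\omega J(\omega(z_a-y_a))\,dy.$$
Subtracting $F(\operatorname{Re}z)$ inside the integral gives
$$|F_\omega(z)-F(\operatorname{Re}z)|\le\frac{C\operatorname{Lip}(F)}{\omega}\exp\Big(\omega\sum_a|\operatorname{Im}z_a|\Big).\tag{11}$$

Let $G$ be entire, real on $\mathbb R^A$, and of at most exponential growth. Let $Z,Z'$ be independent standard normal vectors, and put
$$\hat G(y)=\mathbb E\operatorname{Re}G(y+iZ'),\qquad\zeta=Z+iZ'.$$
The coordinates of $\zeta$ are independent and rotation invariant. The mean value property and Jensen's inequality give, for every real $c$,
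$$\mathbb E_x\hat G(Q_1)=G(x),\qquad\mathbb E_x(\hat G(Q_1)-c)^2\le\mathbb E|G(x+\zeta)-c|^2.\tag{12}$$

**Upper bound for $\delta=\infty$.** Take $G=F_\omega$ with $F=\max$. Choose $\omega=\Theta(H)$ so that the prefactor in (11) is at most $\eta$. By Lemma 2(i), $\hat G(Q_1)$ is a complete fix. By (11) and (12) with $c=\max x$, its variance is at most
$$2\,\mathbb E\|Z\|_\infty^2+2\eta^2\,\mathbb E e^{2\omega\|Z'\|_1}=e^{O(H^2)}.$$

**Upper bound for $\delta<\infty$.** We construct the estimator for $\ell=0$. For general $\ell$, subtract $\ell$ from the critics and add it to the output. Put
$$B=\delta+\kappa,\qquad F(x)=\min\{(\max x)_+,B\},\qquad\Phi(y)=\big(B-\min_ay_a^2\big)_+.$$
The function $\Phi$ is bounded, Lipschitz and even in each coordinate. Let $\eta'=\eta/(2(1+5^A))$. Choose $\omega=\Theta(H)$ so that the prefactor in (11) for $\Phi$ is at most $\eta'$. Define
$$G(z)=\Phi_\omega\big(\sqrt{B-z_1},\dots,\sqrt{B-z_A}\big)-\eta'\prod_a\Big(3+2\cos\big(\omega\sqrt{B-z_a}\big)\Big).$$
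By evenness, $G$ is entire and independent of the choice of square roots. It is real on $\mathbb R^A$, and
$$|G(z)|\le C\exp\Big(\omega\sum_a\big|\operatorname{Im}\sqrt{B-z_a}\big|\Big).\tag{13}$$

For real $x$, put $u_a=(x_a-B)_+$. By (11), the first term of $G(x)$ is within $\eta'\exp(\omega\sum_a\sqrt{u_a})$ of $F(x)$. The $a$-th factor of the product lies in $[1,5]$ if $u_a=0$. Otherwise it equals $3+2\cosh(\omega\sqrt{u_a})\ge e^{\omega\sqrt{u_a}}$. Therefore
$$G\le F\ \text{ on }\mathbb R^A,\qquad G\ge F-\eta/2\ \text{ when }\max x\le B.$$

Put $T=H^{2/3}$, and use the second critic as a cutoff:
$$\varphi=\hat G(Q_1)\,\mathbf 1\{\max Q_2\le B+T\}.$$
Its mean is the continuous function $f=G\pi$, where $\pi(x)=\mathbb P_x(\max Q_2\le B+T)$. Since $F\ge0$, we have $f\le F\le(\max x)_+$ everywhere. If $\max x\le B$, then $1-\pi\le Ae^{-T^2/2}$, and for large $H$,
$$f\ge F-\eta/2-ABe^{-T^2/2}\ge\max x-\eta.$$
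By Lemma 2(i), $\varphi$ is a complete fix.

It remains to bound its variance. For $b\ge0$ and complex $\xi$,
$$|\operatorname{Im}\sqrt{b+\xi}|^2=\tfrac12\big(|b+\xi|-\operatorname{Re}(b+\xi)\big)\le|\xi|.$$
Taking $b=(B-x_a)_+$ and $\xi=-u_a-\zeta_a$ gives
$$|\operatorname{Im}\sqrt{B-x_a-\zeta_a}|\le\sqrt{u_a}+\sqrt{|\zeta_a|}.$$
The critics are independent, so (12), (13) and the Gaussian tail bound yield
$$\mathbb E_x\varphi^2\le C\prod_a\exp\Big(2\omega\sqrt{u_a}-\tfrac12(u_a-T)_+^2\Big)\,\mathbb E\exp\big(2\omega\sqrt{|\zeta_a|}\big).$$

Young's inequality gives $2\omega\sqrt y\le y^2/4+C\omega^{4/3}$ for $y\ge0$. Also $\sqrt{u_a}\le\sqrt T+\sqrt{(u_a-T)_+}$ and $\mathbb Ee^{|\zeta_a|^2/4}=2$. Each factor is therefore at most $2\exp(2\omega\sqrt T+2C\omega^{4/3})$. Hence $v(\varphi)\le\exp(O(H^{4/3}))$. ∎
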